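# A Short Proof of the Optimal Control and Stabilization Theorems for Networked Control Systems with Remote and Local Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant is driven by a local controller, which sees the state, and a remote controller, which receives the state over a channel with i.i.d. packet dropouts. Liang and Xu used two Riccati equations to prove two theorems about this system. The first characterizes unique solvability of the finite horizon quadratic problem with positive semi-definite weights. The second characterizes mean-square stabilizability of the noise-free plant, assuming positive definite control weights and observability. We derive both from one completion of squares and one observability inequality. The main simplification is a trace estimate that bounds the Riccati iteration by finitely many steps of a single control. Neither the maximum principle nor any stability theorem for stochastic or Markov jump systems is needed.

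## 1 Introduction

In a networked control system (NCS), measurements and commands travel over a communication network, and some of them are lost [2]. With a single decision maker, estimation and quadratic control under packet dropout are well understood [3], [4].

With two decision makers, the losses also make their information unequal. In the model of Ouyang, Asghari and Nayyar [5], a local controller observes the state and forwards it to a remote controller over a lossy link with acknowledgements. They solved the finite horizon problem for positive definite control weights by dynamic programming, and [6] treats several local controllers. Liang and Xu [1] allowed semi-definite weights and characterized uniqueness of the optimal control. Their necessity proof uses the maximum principle and solves the resulting forward-backward equations. They also proved the stabilization theorem that is our main subject.

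Several later papers are close to ours. Afshari and Mahajan [7] gave an elementary proof of the result of [6] by orthogonal projection and completion of squares. It covers a finite horizon and positive definite control weights. Ouyang, Asghari and Nayyar [8] solved the average cost problem and found the critical dropout probability. They obtain convergence of the Riccati recursions from the theory of Markov jump linear systems. Liang, Zhang and Xu [9] extended the method of [1] to noisy local observations. They also rewrote the second algebraic equation as a standard Riccati equation, which gives a sufficient condition for solvability. Qi, Xie and Zhang [10] treated multiplicative noise by the maximum principle.

We prove Theorems 1 and 2 of [1] in full, using only matrix algebra and conditional expectation. The starting point is the completion of squares that appears in the sufficiency proof of [1] and in [7]. Our contribution is to make it replace the remaining machinery, in three ways.

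1. The identity holds for singular weights, so it gives necessity as well as sufficiency over a finite horizon.
2. Summed over finitely many steps of one control, it bounds the trace of each Riccati iterate by a constant plus a fraction of that same trace. This proves that the algebraic equations are solvable, without any analysis of the closed loop.
3. Together with one observability inequality, it gives stability, optimality, positivity and uniqueness in a single argument.

Sections 2 and 3 treat the finite and infinite horizon. Section 4 gives an example and Section 5 concludes. The proofs are in the Appendices.

*Notation:* $A'$, $A^\dagger$ and $\operatorname{Tr}A$ are the transpose, Moore-Penrose inverse and trace. Symmetric matrices are ordered as quadratic forms. For a random or constant vector $\xi$ and $P\ge0$, put $\|\xi\|_P^2=E[\xi'P\xi]$ and $\|\xi\|^2=E[\xi'\xi]$. By *orthogonality* we mean that $\hat\xi=E[\xi|\mathcal G]$ satisfies $E[\hat\xi'P(\xi-\hat\xi)]=0$, so that $\|\xi\|_P^2=\|\hat\xi\|_P^2+\|\xi-\hat\xi\|_P^2$.

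## 2 Finite Horizon Case

### 2.1 Problem Formulation

The state $x_k\in\mathbb R^n$ obeys

$$x_{k+1}=Ax_k+B^Lu_k^L+B^Ru_k^R+\omega_k. \tag{1}$$

The remote controller receives $y_k=x_k$ if $\eta_k=1$, and $y_k=\emptyset$ if $\eta_k=0$. The second case has probability $p\in[0,1]$. The variables $x_0,\omega_0,\omega_1,\dots,\eta_0,\eta_1,\dots$ are independent. The vectors $x_0$ and $\omega_k$ are Gaussian, with means $\bar x_0$ and $0$ and possibly singular covariances $\bar P_0$ and $Q_{\omega_k}$.

Let $\mathcal Y_k=\sigma(y_0,\dots,y_k)$, with $\mathcal Y_{-1}$ trivial, and let $\mathcal F_k=\sigma(x_0,\omega_0,\dots,\omega_{k-1},y_0,\dots,y_k)$. A control is *admissible* if $u_k^L$ is $\mathcal F_k$-measurable, $u_k^R$ is $\mathcal Y_k$-measurable and, as usual, both have finite second moments. Controls that agree almost surely are identified. Write

$$u_k=\begin{bmatrix}u_k^L\\u_k^R\end{bmatrix},\qquad B=\begin{bmatrix}B^L&B^R\end{bmatrix},\qquad R=\begin{bmatrix}R^L&0\\0&R^R\end{bmatrix}.$$

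For weights $Q,R^L,R^R,P_{N+1}\ge0$, the cost is

$$J_N=\sum_{k=0}^Nc_k+\|x_{N+1}\|_{P_{N+1}}^2,\qquad c_k=\|x_k\|_Q^2+\|u_k\|_R^2. \tag{2}$$

**Problem 1.** Minimize $J_N$ over the admissible controls.

### 2.2 Optimal Controllers Design

Put $\Psi_k=(1-p)Z_k+pX_k$. The two Riccati equations are

$$Z_k=A'Z_{k+1}A+Q-K_k'\Upsilon_kK_k,\qquad X_k=A'\Psi_{k+1}A+Q-L_k'\Lambda_kL_k, \tag{3}$$

where

$$\begin{aligned}
\Upsilon_k&=B'Z_{k+1}B+R,& K_k&=\Upsilon_k^\dagger B'Z_{k+1}A,\\
\Lambda_k&=(B^L)'\Psi_{k+1}B^L+R^L,& L_k&=\Lambda_k^\dagger(B^L)'\Psi_{k+1}A.
\end{aligned} \tag{4}$$

As long as $\Upsilon_k$ and $\Lambda_k$ are invertible, these are the equations of [1], where $L_k$ is written $\Lambda_k^{-1}M_k$.

For any admissible control, define

$$\begin{aligned}
\bar x_k&=E[x_k|\mathcal Y_{k-1}],& e_k&=x_k-\bar x_k,\\
\hat x_k&=E[x_k|\mathcal Y_k],& \tilde x_k&=x_k-\hat x_k,\\
\hat u_k&=E[u_k|\mathcal Y_k],& \tilde u_k^L&=u_k^L-E[u_k^L|\mathcal Y_k],
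\end{aligned}$$

and

$$V_k=\|\hat x_k\|_{Z_k}^2+\|\tilde x_k\|_{X_k}^2,\qquad d_k=\|\hat u_k+K_k\hat x_k\|_{\Upsilon_k}^2+\|\tilde u_k^L+L_k\tilde x_k\|_{\Lambda_k}^2.$$

By orthogonality, $V_0=E[x_0'Z_0\hat x_0+x_0'X_0\tilde x_0]$.

**Lemma 1.** *Run (3) backward from any $Z_{N+1},X_{N+1}\ge0$.*

*(a) The matrices $Z_k$ and $X_k$ are positive semi-definite and are nondecreasing functions of $(Z_{k+1},X_{k+1})$. If $Z_{k+1}\le X_{k+1}$, then $Z_k\le\Psi_k\le X_k$.*

*(b) Every admissible control satisfies $\hat x_k=\eta_kx_k+(1-\eta_k)\bar x_k$ and*

$$V_k=\|\bar x_k\|_{Z_k}^2+\|e_k\|_{\Psi_k}^2. \tag{5}$$

*(c) Every admissible control satisfies $\bar x_{k+1}=A\hat x_k+B\hat u_k$ and*

$$c_k+V_{k+1}=V_k+d_k+\operatorname{Tr}(\Psi_{k+1}Q_{\omega_k}). \tag{6}$$

*Proof.* See Appendix A.

**Theorem 1** (Theorem 1 of [1]). *Let $Z_{N+1}=X_{N+1}=P_{N+1}$. Problem 1 has exactly one solution if and only if $\Upsilon_k>0$ and $\Lambda_k>0$ for $k=0,\dots,N$. The solution is then*

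$$u_k^R=-\begin{bmatrix}0&I\end{bmatrix}K_k\hat x_k,\qquad u_k^L=-\begin{bmatrix}I&0\end{bmatrix}K_k\hat x_k-L_k\tilde x_k, \tag{7}$$

*and its cost is*

$$J_N^*=E[x_0'Z_0\hat x_0+x_0'X_0\tilde x_0]+\sum_{k=0}^N\operatorname{Tr}(\Psi_{k+1}Q_{\omega_k}). \tag{8}$$

*Proof.* See Appendix B.

**Remark 1.** For invertible $\Upsilon_k$ and $\Lambda_k$, identity (6) is in [1, Appendix B]; see also [7, Lemmas 7 and 9]. Using pseudo-inverses is standard in singular quadratic control [12]. Here it removes the costate equations, their solution in [1, Appendix A], and the separate induction for necessity. The proof also shows that (7) is optimal even when uniqueness fails, and that the conditions on $\Lambda_k$ follow from those on $\Upsilon_k$.

## 3 Infinite Horizon Case

### 3.1 Problem Formulation

Consider the noise-free plant and its total cost,

$$x_{k+1}=Ax_k+B^Lu_k^L+B^Ru_k^R,\qquad J=\sum_{k=0}^\infty c_k. \tag{9}$$

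**Definition 1.** System (9) is *mean-square stabilizable* if there are constant matrices $F^R,F^L,G$ such that the law $u_k^R=-F^R\hat x_k$, $u_k^L=-F^L\hat x_k-G\tilde x_k$ gives $\|x_k\|^2\to0$ for every Gaussian initial state.

The definition must include initial states that are uncertain to the remote controller, as the model of [1] does. Section 4 shows why.

**Assumption 1.** $R^L>0$, $R^R>0$ and $Q\ge0$.

**Assumption 2.** The pair $(A,Q^{1/2})$ is observable.

**Problem 2.** Find an admissible control that gives $\|x_k\|^2\to0$ and minimizes $J$.

### 3.2 Solution to Problem 2

Put $\Psi=(1-p)Z+pX$, and define $\Upsilon,\Lambda,K,L$ by (4) without time indices. The algebraic Riccati equations are

$$Z=A'ZA+Q-K'\Upsilon K,\qquad X=A'\Psi A+Q-L'\Lambda L. \tag{10}$$

Observability enters only through the following inequality.

**Lemma 2.** *Under Assumptions 1 and 2 there is $\delta>0$ such that, for every initial state, admissible control and time $k$, system (1) satisfies*

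$$\delta\|x_k\|^2\le\sum_{j=k}^{k+n-1}\big(c_j+\|\omega_j\|^2\big). \tag{11}$$

*Proof.* See Appendix C.

**Theorem 2.** *Under Assumptions 1 and 2, the following are equivalent for system (9).*

*(i) The system is mean-square stabilizable.*

*(ii) For some initial state with $\bar P_0>0$, some admissible control achieves $\|x_m\|^2<\lambda_{\min}(\bar P_0)$ at some time $m$.*

*(iii) Equations (10) have a solution with $Z\ge0$ and $X\ge0$.*

*(iv) Equations (10) have exactly one solution for which $Z>0$, $\Psi>0$ and $E[x_0'Z\hat x_0+x_0'X\tilde x_0]\ge0$ for every initial state.*

*When they hold, the law*

$$u_k^R=-\begin{bmatrix}0&I\end{bmatrix}K\hat x_k,\qquad u_k^L=-\begin{bmatrix}I&0\end{bmatrix}K\hat x_k-L\tilde x_k \tag{12}$$

*stabilizes (9) in mean square and minimizes $J$ over all admissible controls. The minimum is*

$$J^*=E[x_0'Z\hat x_0+x_0'X\tilde x_0]=\bar x_0'Z\bar x_0+\operatorname{Tr}(\Psi\bar P_0). \tag{13}$$

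*Proof.* See Appendix D.

Theorem 2 of [1] consists of the equivalence of (i) and (iv) and the assertions about (12) and its cost.

**Remark 2.** Monotone Riccati iteration and observability estimates such as (11) are classical tools, going back to Kalman [13]. The proofs differ in how they bound the iteration.

- In [1], the bound is the infinite horizon cost of a stabilizing linear law. Its finiteness rests on a theorem from [11], that mean-square stability implies summable second moments.
- In [8], convergence comes from stabilizability and detectability results for an auxiliary Markov jump system. That paper also covers detectable pairs and several local controllers, which we do not consider.
- Here the bound is the single line (D.1), and the control in it need not be linear or stationary. The idea is analogous to the familiar fact that a matrix is stable once one of its powers has norm less than one. We know of no earlier use of it for this problem.

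The same two lemmas handle additive noise. The next statement is Corollary 1 of [1] without its additional spectral hypothesis; compare [8, Theorem 1]. It is not used in the proofs of the theorems.

**Corollary 1.** *Suppose that Assumptions 1 and 2 and condition (iii) hold, and that $Q_{\omega_k}=Q_\omega$ for all $k$. Applied to (1), the law (12) keeps $\|x_k\|^2$ bounded and minimizes $\tilde J=\limsup_{m\to\infty}\frac1m\sum_{k<m}c_k$. The minimum is $\operatorname{Tr}(\Psi Q_\omega)$.*

*Proof.* See Appendix E.

## 4 Numerical Example

Take the scalar system (9) with $A=2$, $B^L=0$ and $B^R=Q=R^L=R^R=1$. The nonnegative root of the first equation in (10) is $Z=2+\sqrt5$. The second equation is $X=1+4\Psi$, so

$$(1-4p)\Psi=(1-p)Z+p.$$

Thus (iii) holds exactly when $p<1/4$.

Condition (ii) detects this range in one step. Let $x_0\sim\mathcal N(0,1)$, $u_0^L=0$ and $u_0^R=-2\hat x_0$. Then $\|x_1\|^2=4p$ and $c_0=5-4p$. For $p=0.2$, estimate (D.1) gives $\Psi\le4.2/0.2=21$, while the exact value is $9+4\sqrt5\approx17.94$.

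If $x_0$ is known to both controllers, the same law gives $x_1=0$ for every $p$. Stabilization from known initial states alone therefore does not imply (iii).

## 5 Conclusion

Both theorems of Liang and Xu follow from identity (6). Summed to the terminal time, it describes the optimal controls for semi-definite weights. Under Assumptions 1 and 2, summing it over finitely many steps of a stabilizing control produces a solution of the algebraic equations. Summing it to infinity then shows that this solution is positive, unique, stabilizing and optimal.

## References

[1] X. Liang and J. Xu (2018), Control for networked control systems with remote and local controllers over unreliable communication channel. arXiv:1803.01336. Statement numbers refer to this version.

[2] J. P. Hespanha, P. Naghshtabrizi and Y. Xu (2007), A survey of recent results in networked control systems. *Proc. IEEE* 95(1), 138–162.

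[3] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. Jordan and S. Sastry (2004), Kalman filtering with intermittent observations. *IEEE Trans. Autom. Control* 49(9), 1453–1464.

[4] V. Gupta, B. Hassibi and R. M. Murray (2007), Optimal LQG control across packet-dropping links. *Syst. Control Lett.* 56(6), 439–446.

[5] Y. Ouyang, S. M. Asghari and A. Nayyar (2016), Optimal local and remote controllers with unreliable communication. *Proc. 55th IEEE Conf. Decision Control*; arXiv:1606.07215.

[6] S. M. Asghari, Y. Ouyang and A. Nayyar (2016), Optimal local and remote controllers with unreliable uplink channels. arXiv:1611.07175.

[7] M. Afshari and A. Mahajan (2019), Optimal local and remote controllers with unreliable uplink channels: An elementary proof. arXiv:1911.01473.

[8] Y. Ouyang, S. M. Asghari and A. Nayyar (2018), Optimal infinite horizon decentralized networked controllers with unreliable communication. arXiv:1806.06497.

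[9] X. Liang, H. Zhang and J. Xu (2019), Optimal control and stabilization for networked control systems with asymmetric information. arXiv:1909.00649.

[10] Q. Qi, L. Xie and H. Zhang (2020), Optimal local and remote controls of multiple systems with multiplicative noises and unreliable uplink channels. arXiv:2007.15158.

[11] A. El Bouhtouri, D. Hinrichsen and A. J. Pritchard (1999), $H_\infty$-type control for discrete-time stochastic systems. *Int. J. Robust Nonlinear Control* 9(13), 923–948.

[12] A. Ferrante and L. Ntogramatzidis (2012), The generalised discrete algebraic Riccati equation in LQ optimal control. arXiv:1201.3704.

[13] R. E. Kalman (1960), Contributions to the theory of optimal control. *Bol. Soc. Mat. Mexicana* 5, 102–119.

## Appendix A. Proof of Lemma 1

(a) For $P\ge0$, put $\Upsilon=B'PB+R$, $K=\Upsilon^\dagger B'PA$ and $f(P)=A'PA+Q-K'\Upsilon K$. If $\Upsilon v=0$, then $PBv=0$. So the columns of $B'PA$ are orthogonal to $\ker\Upsilon$, and hence $\Upsilon K=B'PA$. Expanding both sides gives, for all vectors $x$ and $u$,

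$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=x'f(P)x+\|u+Kx\|_\Upsilon^2. \tag{A.1}$$

Thus $x'f(P)x$ is the minimum of the left side over $u$. Define $g(P)$ in the same way from $(B^L,R^L)$. Then $x'g(P)x$ is the same minimum restricted to $u^R=0$. Consequently $f$ and $g$ are nondecreasing, and $0\le f\le g$. Part (a) follows, because (3) reads $Z_k=f(Z_{k+1})$, $X_k=g(\Psi_{k+1})$.

(b) By induction, $(x_k,y_0,\dots,y_{k-1})$ is a function of $x_0$ and the $\omega_j,\eta_j$ with $j<k$. It is therefore independent of $\eta_k$.

The vector $\eta_kx_k+(1-\eta_k)\bar x_k=x_k-(1-\eta_k)e_k$ is $\mathcal Y_k$-measurable. For every bounded measurable $\varphi$,

$$E[\varphi(y_0,\dots,y_k)(1-\eta_k)e_k]=p\,E[\varphi(y_0,\dots,y_{k-1},\emptyset)\,e_k]=0.$$

So this vector is $\hat x_k$, and $\tilde x_k=(1-\eta_k)e_k$. Orthogonality and independence now give

$$V_k=\|x_k\|_{Z_k}^2-\|\tilde x_k\|_{Z_k}^2+\|\tilde x_k\|_{X_k}^2=\|\bar x_k\|_{Z_k}^2+(1-p)\|e_k\|_{Z_k}^2+p\|e_k\|_{X_k}^2,$$

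which is (5).

(c) The input $u_k^R$ is $\mathcal Y_k$-measurable, and $\omega_k$ is centered and independent of $\mathcal F_k\supset\mathcal Y_k$. Conditioning (1) on $\mathcal Y_k$ therefore gives

$$\bar x_{k+1}=A\hat x_k+B\hat u_k,\qquad e_{k+1}=A\tilde x_k+B^L\tilde u_k^L+\omega_k.$$

Split $c_k$ by orthogonality and use (5) at time $k+1$:

$$\begin{aligned}
c_k+V_{k+1}={}&\|\hat x_k\|_Q^2+\|\hat u_k\|_R^2+\|A\hat x_k+B\hat u_k\|_{Z_{k+1}}^2\\
&+\|\tilde x_k\|_Q^2+\|\tilde u_k^L\|_{R^L}^2+\|A\tilde x_k+B^L\tilde u_k^L\|_{\Psi_{k+1}}^2\\
&+\operatorname{Tr}(\Psi_{k+1}Q_{\omega_k}).
\end{aligned}$$

Applying (A.1) to the first line, and its version for $g$ to the second, gives (6). ∎

## Appendix B. Proof of Theorem 1

By orthogonality, $V_{N+1}=\|x_{N+1}\|_{P_{N+1}}^2$. Let $J_N^*$ denote the right side of (8), which does not depend on the control. Summing (6) gives, for every admissible control,

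$$J_N=J_N^*+\sum_{k=0}^Nd_k,\qquad d_k\ge0.$$

Since $\hat x_k$ and $\tilde x_k$ depend only on earlier inputs, (7) defines an admissible control recursively. It has $\hat u_k=-K_k\hat x_k$ and $\tilde u_k^L=-L_k\tilde x_k$, so every $d_k$ vanishes. Hence the minimum is $J_N^*$, and a control is optimal exactly when all $d_k=0$.

*Necessity.* Suppose $\Upsilon_mv=0$ with $v\ne0$. Follow the law (7), but add the constant $v$ to $u_m$. Every $d_k$ still vanishes, so this is a second optimal control. Uniqueness therefore forces $\Upsilon_k>0$ for all $k$. By Lemma 1(a),

$$\Lambda_k\ge(B^L)'Z_{k+1}B^L+R^L.$$

The right side is a diagonal block of $\Upsilon_k$, so $\Lambda_k>0$.

*Sufficiency.* If $\Upsilon_k>0$ and $\Lambda_k>0$, then $d_k=0$ forces (7) at time $k$. This determines $u_0,\dots,u_N$ in turn, almost surely. ∎

## Appendix C. Proof of Lemma 2

Using (1), regard $\sum_{j=k}^{k+n-1}(x_j'Qx_j+u_j'Ru_j+\omega_j'\omega_j)$ as a quadratic form in the free variables $x_k$, $u_j$ and $\omega_j$. It is nonnegative, and its matrix does not depend on $k$.

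If the form vanishes, then all $u_j$ and $\omega_j$ are zero and $Q^{1/2}A^ix_k=0$ for $0\le i<n$. Observability gives $x_k=0$. So the form is positive definite. Let $\delta$ be its least eigenvalue and take expectations. ∎

## Appendix D. Proof of Theorem 2

Throughout this proof, $\omega_k=0$.

**(i) ⇒ (ii).** Apply the stabilizing law to $x_0\sim\mathcal N(0,I)$ and take $m$ large.

**(ii) ⇒ (iii).** Fix the initial state, control and time given by (ii). Put

$$\sigma=\lambda_{\min}(\bar P_0),\qquad\theta=\|x_m\|^2<\sigma,\qquad C=\sum_{k<m}c_k<\infty.$$

With $f$ and $g$ as in Appendix A, start from $Z^{(0)}=X^{(0)}=0$ and iterate

$$Z^{(j+1)}=f(Z^{(j)}),\qquad X^{(j+1)}=g(\Psi^{(j)}),\qquad\text{where }\Psi^{(j)}=(1-p)Z^{(j)}+pX^{(j)}.$$

By Lemma 1(a), these sequences are nondecreasing and $0\le Z^{(j)}\le\Psi^{(j)}$.

Fix $j$. The matrices $Z_k=Z^{(j+m-k)}$ and $X_k=X^{(j+m-k)}$, $0\le k\le m$, satisfy (3). For them, (5) gives

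$$V_0\ge\operatorname{Tr}(\Psi^{(j+m)}\bar P_0)\ge\sigma\operatorname{Tr}\Psi^{(j)},\qquad V_m\le\|x_m\|_{\Psi^{(j)}}^2\le\theta\operatorname{Tr}\Psi^{(j)}.$$

Sum (6) over $k<m$ and discard the terms $d_k\ge0$:

$$\sigma\operatorname{Tr}\Psi^{(j)}\le V_0\le C+V_m\le C+\theta\operatorname{Tr}\Psi^{(j)}. \tag{D.1}$$

Thus $\operatorname{Tr}\Psi^{(j)}\le C/(\sigma-\theta)$ for every $j$, and the monotone sequences $Z^{(j)}$ and $\Psi^{(j)}$ converge. Since $R>0$, the maps $f$ and $g$ are continuous on positive semi-definite matrices. Hence $X^{(j)}$ also converges, and the limits satisfy (iii).

**(iii) ⇒ (i), and optimality.** Let $Z,X\ge0$ be any solution of (10). As constant sequences they satisfy (3), so (6) gives

$$\sum_{k<m}c_k+V_m=V_0+\sum_{k<m}d_k\qquad\text{for all }m. \tag{D.2}$$

Suppose a control has $J<\infty$. Then $c_k\to0$, so $\|x_m\|^2\to0$ by (11), and $V_m\le\|x_m\|_{Z+X}^2\to0$. Letting $m\to\infty$ in (D.2) yields

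$$J=V_0+\sum_{k=0}^\infty d_k\ge V_0.$$

The law (12) has all $d_k=0$, so (D.2) shows that its cost is at most $V_0$, and in particular finite. By the previous paragraph it is stabilizing and attains the minimum $J^*=V_0$. Together with (5), this gives (13).

**(iii) ⇒ (iv).** We have just shown that every positive semi-definite solution satisfies (13). The number $J^*$ does not depend on the choice of solution, and $J^*\ge\delta\|x_0\|^2$ by (11).

Take $(\bar x_0,\bar P_0)=(v,0)$ and then $(0,vv')$ in (13). It follows that $v'Zv$ and $v'\Psi v$ are each independent of the solution and at least $\delta v'v$. Hence $Z>0$ and $\Psi>0$, and the matrices $Z$, $\Psi$ and $X=g(\Psi)$ are unique among positive semi-definite solutions. The expectation in (iv) is $J^*\ge0$.

Finally, any solution with $Z>0$ and $\Psi>0$ has $X=g(\Psi)\ge0$. This gives the uniqueness asserted in (iv), and also **(iv) ⇒ (iii)**. ∎

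## Appendix E. Proof of Corollary 1

Put $\tau=\operatorname{Tr}(\Psi Q_\omega)$ and $b=n(\tau+\operatorname{Tr}Q_\omega)$. Choose $\beta\ge\delta$ with $Z,X\le\beta I$, so that $V_k\le\beta\|x_k\|^2$. Under (12), relations (6) and (11) give

$$\delta\|x_k\|^2\le V_k-V_{k+n}+b,\qquad\text{hence}\qquad V_{k+n}\le(1-\delta/\beta)V_k+b.$$

The second inequality bounds $V_k$, and the first then bounds $\|x_k\|^2$. Summing (6) gives $\tilde J=\tau$.

Now take any admissible control with $\tilde J<\infty$. By (11), the time averages of $\|x_k\|^2$ are bounded, so $V_m$ is bounded along a subsequence. Summing (6) gives $\frac1m\sum_{k<m}c_k\ge\tau-V_m/m$. Passing to the limit along that subsequence yields $\tilde J\ge\tau$. ∎
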